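\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{goal}{Goal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\peak}{peak}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\title{The Exact Gap Between Monte-Carlo Simulation\\ and the Worst Persistent Attack on a Control Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control loop can pass a long random simulation and still fail under a designed perturbation of the same amplitude. Wang, Weng and Daniel observed this for a neural network policy and concluded that simulation cannot replace certification. We determine how much of the gap survives the best choice of test signal. Consider loops with $n$ states in which the policy acts linearly and all poles have modulus at most $1-1/\tau$. With $N$ simulated steps, where $\tau^{j+1}\ll N\ll\tau^{j+2}$, the minimax ratio of the worst-case deviation to the observed deviation tends to exactly $\max\{1,\lfloor n/2\rfloor/j\}$. The lower bound holds for every randomized test, and one deterministic signal attains it for all loops at once. Thus $\Theta(\tau^{\lfloor n/2\rfloor+1})$ steps are necessary and sufficient to expose nearly the whole deviation, whereas white noise needs exponentially many. The same law gives the exact limiting ambiguity of worst-case $\ell_1$ identification. Outside the linear regime, two states and a ReLU policy of fixed size can force every test to be exponentially long.
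\end{abstract}

\section{Introduction}

Neural network policies are usually validated by simulation. One injects bounded noise for a long time and records the largest state deviation. An adversary with the same amplitude bound can choose the perturbation at every step, and may do much more harm.

Wang, Weng and Daniel~\cite{wwd} gave a certificate against such persistent perturbations, together with a model-based attack. On a cart-pole, one million steps of Monte-Carlo simulation produced a normalized deviation of $5.2$, while their attack produced $31.4$. They attributed the difference to resonance, inferred that exhaustive simulation cannot certify robustness, and predicted a larger gap for multi-dimensional perturbations.

That experiment uses one noise distribution. It leaves open whether the advantage of the attack comes from knowing the model or from a poor choice of noise. We settle this in the regime where the policy acts linearly. There the certificate and the attack of~\cite{wwd} are both exact, so the whole gap is due to simulation. The answer is a staircase. A loop with $n$ states can have $\lfloor n/2\rfloor$ resonances, and each further factor of the time constant in the simulation budget lets a test excite one more of them simultaneously.

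\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item We prove an explicit lower bound on the gap of every Monte-Carlo test, allowing arbitrary correlations in time and arbitrary restarts.
\item We construct a model-free attack that matches this bound. The heights of the steps are exact, and their locations are sharp up to constant factors. Neither the heights nor the exponents depend on the number of perturbation channels.
\item We transfer the upper bound to certified nonlinear loops, with an additive error, and give an exponential lower bound for general ReLU loops.
\item We find the limiting worst-case ambiguity of a model learned from adversarially perturbed data. Adaptive experiments reduce it by at most a factor of two.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:form} defines the gap and Section~\ref{sec:gap} states the theorems. Section~\ref{sec:alg} constructs the test signal. Section~\ref{sec:case} treats four-state loops and learned models. The main proofs are in Appendix A, and the nonlinear example is in Appendix B.

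\paragraph{Related works.} Later work on neural control loops has developed further certificates~\cite{yin,junnarkar}, proved reachability undecidable~\cite{sz}, and proposed many search methods for failures that plain simulation misses~\cite{uesato,corso}. We know of no determination of the best possible test in this literature.

The closest results concern worst-case identification in the $\ell_1$ norm, which also asks for one input that drives every system in a class close to its peak gain. Inputs containing every sign pattern achieve this~\cite{makila,tse}. Dahleh, Theodosopoulos and Tsitsiklis~\cite{dtt} and Poolla and Tikku~\cite{pt} showed that, for finite impulse responses, the input length must be exponential in the memory. Harrison, Partington and Ward~\cite{hpw} showed that it is exponential in the order for rational models with poles in a fixed region. We fix the order and let the poles approach the unit circle, which is the resonant case of~\cite{wwd}, and obtain the exact tradeoff between length and accuracy. The inequality of Boyd and Doyle~\cite{bd} implies that a sine sweep which measures the $\mathcal H_\infty$ norm has gap at most $2n+1$. The first step of our staircase replaces this by the optimal value $\lfloor n/2\rfloor$.

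Several devices in the proofs are borrowed. Widely separated time constants are the standard way to make $\ell_1$ norms add, as in~\cite{bd}. Lemma~\ref{lem:profile} is a profile decomposition in the spirit of~\cite{gerard}. Its splitting of frequencies is the elementary abelian case of the factorization in~\cite{gt}. The passage from peak responses to identification error is standard~\cite{tse,dtt}. We prove the forms we need.

\paragraph{Notations.} For a sequence $g[t]\in\R^p$, $t\ge0$, let $\|g\|_1=\sum_t|g[t]|_1$, where $|\cdot|_1$ is the vector $\ell_1$ norm. The \emph{mass} of $g$ on a set of times is the corresponding partial sum. Signs and clipping act entrywise. The spectral radius is $\rho(\cdot)$, and $\ii=\sqrt{-1}$. The groups $\T=\R/2\pi\Z$ and $\Z_q=\Z/q\Z$ carry their uniform probability measures, and $\|\theta\|_\T$ is the distance from $\theta$ to $2\pi\Z$. We write $a\ll b$ for $a/b\to0$. Throughout, $n\ge2$ and $p\ge1$ are fixed, and
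\[
m=\lfloor n/2\rfloor .
\]

\section{Problem Formulation}\label{sec:form}

We use the loop of~\cite{wwd} without its uncertainty block:
\[
x[t+1]=Ax[t]+Bu[t]+B_ww[t],\qquad y[t]=Cx[t]+D_ww[t],\qquad u[t]=\pi(y[t]).
\]
Here $x[t]\in\R^n$ and $x[0]=0$. We normalize the attack level so that $w[t]\in[-1,1]^p$. The monitored quantity is $z=c^\top x$, for example one state coordinate.

Write $\pi(y)=K_0y+\pi_0(y)$, and put $A_{cl}=A+BK_0C$ and $B_{cl}=B_w+BK_0D_w$. The loop is in the \emph{linear regime} if $\rho(A_{cl})<1$ and $\pi_0$ vanishes on all reachable measurements. This holds at all small attack levels when a stabilizing ReLU policy is linear near the origin. In this regime,
\begin{equation}\label{eq:conv}
z[t+1]=\sum_{s=0}^{t}g[s]\cdot w[t-s],\qquad g[s]=(c^\top A_{cl}^sB_{cl})^\top .
\end{equation}
The worst-case deviation is $\|g\|_1$. The certificate of~\cite{wwd} with zero residual returns this value, and their sign attack approaches it.

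For $\tau\ge1$, let $\G_n(\tau)$ be the set of all $g$ of the form~\eqref{eq:conv} with $\rho(A_{cl})\le1-1/\tau$. Thus $\tau$ bounds the time constants of the loop.

\begin{definition}
A \emph{test of length $N$} is a sequence $w[0],\dots,w[N-1]\in[-1,1]^p$, together with a set of times at which the state is reset to zero before the next input is applied. It may be random, with any distribution that does not depend on the loop. Let $\peak(g)=\max_{t\le N}|z[t]|$. The \emph{gap} of the test is
\[
\sup_{0\ne g\in\G_n(\tau)}\frac{\|g\|_1}{\E\peak(g)} .
\]
The infimum over all tests of length $N$ is denoted by $\gap_n(\tau,N)$.
\end{definition}

\begin{remark}
A deterministic test with gap $R$ is both an attack and a certificate on $\G_n(\tau)$, because $\peak(g)\le\|g\|_1\le R\peak(g)$.
\end{remark}

\begin{remark}
As in Monte-Carlo validation, a test does not fit a model or react to the outputs. With exact outputs, impulse experiments would reveal $g$. Section~\ref{sec:learn} shows that the same obstruction applies to model fitting and adaptive experiments once the outputs are adversarially perturbed.
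\end{remark}

\begin{goal}
Determine $\gap_n(\tau,N)$ for large $\tau$, and construct a test that attains it.
\end{goal}

\section{The Simulation Gap}\label{sec:gap}

\subsection{Linear Regime: white noise baseline}

Suppose all entries of $w$ are independent with mean zero, and take $g[t]=(1-1/\tau)^t\mathbf 1$. Then $\|g\|_1=p\tau$. By Hoeffding's lemma, each $z[t]$ is sub-Gaussian with variance proxy at most $p\tau$. Hence $\E\peak(g)\le\sqrt{2p\tau\ln(2N)}$, and the gap is at least
\begin{equation}\label{eq:white}
\sqrt{\frac{p\tau}{2\ln(2N)}} .
\end{equation}
For white noise this confirms both the observation and the prediction of~\cite{wwd}: a bounded gap requires $N$ to be exponential in $p\tau$.

\subsection{Linear Regime: the exact law}

The best test behaves differently.

\begin{theorem}\label{thm:main}
Let $j\ge1$ be an integer. If $\tau\to\infty$ and $\tau^{j+1}\ll N\ll\tau^{j+2}$, then
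\[
\gap_n(\tau,N)\longrightarrow\max\Big\{1,\frac{\lfloor n/2\rfloor}{j}\Big\}.
\]
If $N\ll\tau^2$, then $\gap_n(\tau,N)\to\infty$.
\end{theorem}

Theorem~\ref{thm:main} follows from two bounds that hold at finite $\tau$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0\le j<m$ be an integer and let $0<\eta<1/10$. If $1\le N\le2^{-m}(\eta^{2m}\tau)^{j+2}$, then
\[
\gap_n(\tau,N)\ge\frac{(1-10\eta)\,m}{j+5\eta m}.
\]
For every test, the bound is witnessed by a sum of $m$ damped cosines on a single channel.
\end{theorem}

\begin{theorem}[Universal test]\label{thm:upper}
For every integer $j\ge1$ and every $\varepsilon>0$ there is a constant $C_0=C_0(n,p,j,\varepsilon)$ with the following property. For every $\tau\ge1$, some deterministic test without resets has length at most $C_0\tau^{j+1}$ and gap at most $\max\{1,m/j\}+\varepsilon$.
\end{theorem}

\begin{corollary}\label{cor:budget}
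Let $R>1$, with $m/R$ not an integer. As $\tau\to\infty$, the least $N$ with $\gap_n(\tau,N)\le R$ is $\Theta(\tau^{\lceil m/R\rceil+1})$.
\end{corollary}

The exponent has a simple meaning. A resonance responds only to frequencies within about $1/\tau$ of its own, and needs about $\tau$ steps to build up. Trying all $j$-tuples of frequencies therefore takes about $\tau^{j+1}$ steps. The harder part is to show that $j$ frequencies always recover the full fraction $j/m$. This must hold even when poles nearly coincide, frequencies satisfy integer relations, or modes cancel each other.

\begin{remark}
Extra channels do not change the limit in Theorem~\ref{thm:main}, but they improve the constants in the lower bound. If $p\ge m$, the inequality of Theorem~\ref{thm:lower} holds whenever $1\le N\le(\eta^2\tau)^{j+2}/\binom{m}{j+1}$.
\end{remark}

\subsection{Nonlinear Regime}

Suppose the certificate of~\cite{wwd} succeeds with $\rho(A_{cl})\le1-1/\tau$. Its bound has the form $\bar z=\|g\|_1+D$, where $D$ bounds the contribution of the residual $\pi_0$ under every admissible perturbation. Run a deterministic test of gap $R$ on the true loop, and let $P$ be the observed peak. Since $\peak(g)\le P+D$,
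\[
P\ \le\ \sup_{w,t}|z[t]|\ \le\ \bar z\ \le\ RP+(R+1)D .
\]
So Theorem~\ref{thm:upper} remains useful while $D$ is small. Without that condition, no choice of test signal helps.

\begin{proposition}\label{prop:relu}
There is a fixed plant with two states and scalar perturbation, and for each integer $H\ge1$ a family of ReLU policies, with the following properties. The size and the weights of the policies are bounded by absolute constants. For each policy, Theorem~1 of~\cite{wwd} certifies $|z[t]|\le1$, and some attack reaches $z[H+1]=1$. Yet for every test of length $N$, some policy in the family has expected peak at most $(\log_2N+5)/H$.
\end{proposition}

\section{Algorithms}\label{sec:alg}

\subsection{Algorithm for Theorem~\ref{thm:upper}}

The test is a concatenation of probes. Each probe has a shape from a fixed list and at most $j$ tunable frequencies.

A \emph{layer of dimension $d\ge0$} is a continuous function
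\[
\Psi:[1/K,K]\times\Z_q\times\T^d\to[-1,1]^p .
\]
For each $(K,q,d)$ we use a fixed countable, uniformly dense family of layers. One example consists of clipped rational polynomials in the first variable and the sines and cosines of the angles, chosen separately for each residue.

A \emph{template} consists of:
\begin{itemize}[leftmargin=*]
\item an integer $K\ge2$ and a \emph{prefix} of $K$ vectors in $\{\pm1\}^p$;
\item a \emph{background} $t\mapsto\beta s^t$, with $\beta\in\{0,\pm1\}^p$ and $s\in\{\pm1\}$;
\item at most $n$ layers $\Psi_l$, of dimensions $d_l$.
\end{itemize}
It is \emph{affordable} if $\sum_ld_l\le j$, with strict inequality when some layer has dimension zero. There are countably many affordable templates. Fix an enumeration that does not depend on $\tau$.

\begin{algorithm}[ht]
\caption{Model-free persistent attack}\label{alg:test}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n,p,j,\tau$ and an integer resolution $h\ge1$
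\FOR{each of the first $h$ affordable templates}
\FOR{each choice, for every layer, of a power of two $T_l\in[1,\tau]$ and of $\vartheta_l\in\T^{d_l}$ with entries in $\frac{2\pi}{hT_l}\Z$}
\STATE Define the probe $v[t]$ for $0\le t<h\tau$ by the first rule that applies:
\STATE \quad if $t<K$, use the prefix;
\STATE \quad if $T_l/K\le t\le KT_l$, use $\Psi_l(t/T_l,t,t\vartheta_l)$ for the first such $l$;
\STATE \quad otherwise, use the background.
\STATE Append $v$ to the test in reverse time order.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

At the end of a probe, the output equals $\sum_{t<h\tau}g[t]\cdot v[t]$, up to the mass of $g$ on $t\ge h\tau$.

\subsection{Correctness}

A \emph{profile with $k$ modes} is a function $F:[0,\infty)\times\Z_q\times\T^r\to\R^p$ of the form
\begin{equation}\label{eq:profile}
F(\sigma,b,\zeta)=f_0(\sigma,b)+\sum_{i=1}^k\re\big(f_i(\sigma,b)\,e^{\ii\chi_i\cdot\zeta}\big),\qquad\chi_i\in\Z^r\setminus\{0\},
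\end{equation}
where the $f_i$ are continuous and decay exponentially in $\sigma$. Put $\|F\|_1=\int|F|_1$, with Lebesgue measure in $\sigma$. For a subspace $V\subseteq\R^r$, let $F^V$ be the sum of $f_0$ and the modes with $\chi_i\in V$.

A probe tuned to some modes also meets $f_0$ and every mode in their span, and these terms may cancel the intended ones. The first lemma shows that this causes no loss.

\begin{lemma}\label{lem:share}
Let $F$ be a profile with $k$ modes, and let $1\le d\le k$. Some subspace $V$ spanned by at most $d$ of the $\chi_i$ satisfies $\|F^V\|_1\ge\frac dk\|F\|_1$.
\end{lemma}

The second lemma reduces any sequence of loops to finitely many profiles. We write $\int_K$ for the integral restricted to $1/K\le\sigma\le K$.

\begin{lemma}\label{lem:profile}
Let $g_\nu\in\G_n(\tau_\nu)$ be nonzero. After passing to a subsequence and multiplying each $g_\nu$ by a positive number, there exist:
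\begin{itemize}[leftmargin=*]
\item a real summable sequence $g^0$, an even $q$, and profiles $F_1,\dots,F_L$ with $k_1,\dots,k_L$ modes, where $0\le L\le n$, all independent of $\nu$;
\item vectors $\phi_l\in\T^{r_l}$ and powers of two $1\ll T_1\ll\dots\ll T_L\le\tau_\nu$, depending on $\nu$,
\end{itemize}
such that the following hold as $\nu\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $g_\nu[t]\to g^0[t]$ for each $t$, and $\|g_\nu\|_1\to\|g^0\|_1+\sum_l\|F_l\|_1>0$.
\item For every $K\ge2$ and every continuous $\Psi$, with $I_l=[T_l/K,KT_l]$,
\[
\sum_{t\in I_l}g_\nu[t]\cdot\Psi(t/T_l,t,t\phi_l)\to\int_KF_l\cdot\Psi,
\qquad
\sum_{t\in I_l}|g_\nu[t]|_1\to\int_K|F_l|_1 .
\]
\item $\sum_lk_l\le m$. If equality holds and some $k_l=0$, then this $l$ is unique and $F_l=a\,e^{-\mu\sigma}s^b$ with $a\in\R^p$, $\mu>0$ and $s\in\{\pm1\}$. In that case every other profile has $f_0=0$.
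\end{enumerate}
\end{lemma}

\section{Case Study}\label{sec:case}

\subsection{Case I: Loops with four states}

The cart-pole loop of~\cite{wwd} has $n=4$. Over all four-state loops in the linear regime, Theorem~\ref{thm:main} and~\eqref{eq:white} give the following limiting gaps.
\[
\begin{array}{l|ccc}
 & N\ll\tau^2 & \tau^2\ll N\ll\tau^3 & \tau^3\ll N\le e^{o(\tau)}\\ \hline
\text{white noise} & \infty & \infty & \infty\\
\text{best test} & \infty & 2 & 1
\end{array}
\]
In the worst case, the model-based attack thus has an unbounded advantage over every test much shorter than $\tau^2$. Its advantage then drops to a factor of two, and vanishes beyond $\tau^3$.

\subsection{Case II: Learned models}\label{sec:learn}

The certificate of~\cite{wwd} can be applied to a learned model, provided an uncertainty block covers the modeling error. Suppose the learner applies $N$ inputs in $[-1,1]^p$ and records $z[t]+e[t]$, where the adversary chooses $|e[t]|\le\delta$. Define the \emph{ambiguity} as the supremum, over records, of the $\ell_1$ diameter of the set of $g\in\G_n(\tau)$ consistent with the record. In the worst case, a sound additive uncertainty block needs a peak-to-peak gain of at least half the ambiguity.

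\begin{corollary}\label{cor:id}
Let $n$ be even and $j\ge1$, and let $\tau\to\infty$ with $\tau^{j+1}\ll N\ll\tau^{j+2}$. The least ambiguity over inputs fixed in advance tends to $2\delta\max\{1,n/j\}$. Every deterministic adaptive learner has ambiguity at least $2\delta\big(\max\{1,n/(2j)\}-o(1)\big)$.
\end{corollary}

\section{Conclusions and Future Works}

The separation between simulation and designed attacks reported in~\cite{wwd} has an exact size in the linear regime. Polynomially many steps in the time constant remove it, and the degree of the polynomial is $\lfloor n/2\rfloor+1$. For general ReLU policies, exponentially many steps can be necessary.

The constant $C_0$ in Theorem~\ref{thm:upper} comes from a compactness argument, and we give no explicit bound on it. Algorithm~\ref{alg:test} therefore establishes optimality but is not yet a practical tool. It remains open to find the law when $n$ grows with $\tau$, and to decide whether adaptivity attains the factor of two allowed by Corollary~\ref{cor:id}.

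\section*{Appendix A: proof of Theorems}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use only the first channel, so $w[t]$ is scalar.

\emph{The loops.} Put $\tau_i=\eta^{2(i-1)}\tau$ and $r_i=1-1/\tau_i$ for $1\le i\le m$. The hypothesis reads
\[
1\le N\le2^{-m}(\eta^2\tau_m)^{j+2},
\]
so in particular $\eta\tau_m\ge1$. Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $\T$, and set
\[
g_i[t]=\tau_i^{-1}r_i^t\cos(\theta_it),\qquad\hat g_i=g_i/\|g_i\|_1,\qquad g=\sum_{i=1}^m\hat g_i\in\G_n(\tau).
\]
Since $|\cos|\ge\cos^2$,
\[
\|g_i\|_1\ge\frac12+\frac1{2\tau_i}\re\frac1{1-r_ie^{2\ii\theta_i}}\ge\frac12 .
\]
Hence $|\hat g_i[t]|\le2r_i^t/\tau_i$. The mass of $\hat g_i$ on $t<\eta\tau_i$ is at most $4\eta$. Its mass on $t\ge\tau_i/\eta$ is at most $2e^{-1/\eta}\le\eta$. The intervals $[\eta\tau_i,\tau_i/\eta)$ are disjoint, so for every choice of frequencies
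\begin{equation}\label{eq:norm}
\|g\|_1\ge(1-10\eta)m .
\end{equation}

\emph{The peak.} Fix a realization of the test. Define
\[
Z_i[0]=0,\qquad Z_i[t+1]=r_ie^{\ii\theta_i}Z_i[t]+w[t]/\tau_i ,
\]
replacing $Z_i[t]$ on the right by zero at a reset. The response of $\hat g_i$ is $\re Z_i[t]/\|g_i\|_1$, which has modulus at most $\min\{1,2|Z_i[t]|\}$. Parseval's identity in $\theta_i$ and the recursion give
\[
\E|Z_i[t]|^2\le\frac{\tau_i^{-2}}{1-r_i^2}\le\frac1{\tau_m},
\qquad
|Z_i[t+1]|\le|Z_i[t]|+\frac1{\tau_m}.
\]

Call the multiples of $\lceil\eta\tau_m\rceil$ checkpoints. At most $N/(\eta\tau_m)$ of them lie in $[1,N]$. At a fixed time the $Z_i$ are independent, and each exceeds $\eta$ in modulus with probability at most $1/(\eta^2\tau_m)$. So the probability that $j+1$ of them exceed $\eta$ at a common checkpoint is at most
\[
\frac N{\eta\tau_m}\binom m{j+1}(\eta^2\tau_m)^{-(j+1)}\le\eta .
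\]
Outside this event, at every time all but at most $j$ modes have $|Z_i[t]|\le2\eta$. Then $\peak(g)\le j+4\eta m$. Since $\peak(g)\le m$ always, its mean over the frequencies is at most $j+5\eta m$.

Averaging over the test, some fixed frequencies give $\E\peak(g)\le j+5\eta m$. Together with~\eqref{eq:norm}, this proves the theorem.

If $p\ge m$, put each mode on its own channel and take every $\tau_i=\tau$. Then $\|g\|_1=m$, and the same estimate of the peak proves the remark after Corollary~\ref{cor:budget}.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:share}}

\begin{proof}
If $d=k$, take the span of all the $\chi_i$. Otherwise put $\gamma=d/k<1$ and
\[
\kappa(\alpha)=\frac{1+\gamma}2-\frac{1-\gamma}2\cos\alpha .
\]
For $0\le i\le k$, let $a_i$ be the integral of the $i$-th term of~\eqref{eq:profile} against $\sign F$. Thus $\sum_{i=0}^ka_i=\|F\|_1$.

For any $V$ and any $\xi\in\R^r$, consider
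\[
\frac{1+\gamma}2F^V(\sigma,b,\zeta)-\frac{1-\gamma}4\big(F^V(\sigma,b,\zeta+\xi)+F^V(\sigma,b,\zeta-\xi)\big).
\]
Its norm is at most $\|F^V\|_1$. It is obtained from $F^V$ by multiplying $f_0$ by $\gamma$ and mode $i$ by $\kappa(\chi_i\cdot\xi)$. Integrating against $\sign F$ gives
\[
\|F^V\|_1\ge\gamma a_0+P(V,\xi),\qquad P(V,\xi)=\sum_{i\ge1:\,\chi_i\in V}a_i\,\kappa(\chi_i\cdot\xi).
\]
It suffices to find $V$ and $\xi$ with $P(V,\xi)\ge\gamma\sum_{i\ge1}a_i$.

We build pairs $(V_s,\xi_s)$, where $V_s$ is spanned by $s$ independent vectors $\chi_i$, starting from $V_0=\{0\}$ and $\xi_0=0$. Write
\[
P_s=P(V_s,\xi_s),\qquad W_s=\sum_{i\ge1:\,\chi_i\notin V_s}a_i,\qquad\gamma_s=\frac{d-s}{k-s}.
\]
We maintain the invariant $P_s+\gamma_sW_s\ge\gamma W_0$, which holds for $s=0$. If $s=d$ or $W_s\le0$, it gives $P_s\ge\gamma W_0$, and we stop.

Otherwise, partition the indices with $\chi_i\notin V_s$ according to the subspace $V_s+\R\chi_i$. There are at most $k-s$ such indices, so some class $J$ satisfies
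\begin{equation}\label{eq:class}
a(J):=\sum_{i\in J}a_i\ge\frac{|J|\,W_s}{k-s}>0 .
\end{equation}
Let $V_{s+1}$ be its subspace. Choose a nonzero integer vector $e\in V_{s+1}$ orthogonal to $V_s$, and put $\xi_{s+1}=\xi_s+\alpha e$. The terms of $P_s$ are unchanged, and $\chi_i\cdot e$ is a nonzero integer for each $i\in J$. We choose $\alpha$ as follows.
\begin{itemize}[leftmargin=*]
\item If $J=\{i\}$, choose $\alpha$ with $\kappa(\chi_i\cdot\xi_{s+1})=1$, and put $\kappa_J=1$.
\item If $|J|\ge2$, put $\kappa_J=(1+\gamma)/2$. The new terms have mean $\kappa_Ja(J)$ over $\alpha\in[0,2\pi]$. Choose $\alpha$ at which their sum is at least this mean.
\end{itemize}
In both cases $P_{s+1}\ge P_s+\kappa_Ja(J)$ and $W_{s+1}=W_s-a(J)$. Because $\gamma_{s+1}\le\gamma$, both cases also give
\[
|J|(\kappa_J-\gamma_{s+1})\ge1-\gamma_{s+1}>0 .
\]
Finally, $\gamma_s-\gamma_{s+1}=(1-\gamma_{s+1})/(k-s)$. The left side of the invariant therefore changes by at least
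\[
(\kappa_J-\gamma_{s+1})\,a(J)-\frac{1-\gamma_{s+1}}{k-s}\,W_s ,
\]
which is nonnegative by~\eqref{eq:class}.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:profile}}

\begin{proof}
We pass to subsequences freely and usually suppress $\nu$.

\emph{Step 1: grouping the poles.} Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of a matrix $A_{cl}$ realizing $g$, with multiplicity. Put $\tau_i=1/(1-|\lambda_i|)\le\tau$. Assume that conjugation permutes the labels in a fixed way, and that all $\tau_i$ and all ratios $\tau_i/\tau_{i'}$ converge in $[0,\infty]$.

Call a pole \emph{fast} if $\tau_i$ stays bounded. Two other poles belong to the same \emph{scale} if the ratio of their time constants has a finite positive limit. Number the scales $1,\dots,L$ in increasing order. Choose a pole $i$ in scale $l$, and let $T_l$ be the largest power of two not exceeding $\tau_i$.

Within a scale, write $T=T_l$ and assume that each $T|\lambda_i-\lambda_{i'}|$ converges in $[0,\infty]$. Two poles belong to the same \emph{cluster} if this limit is finite. For each cluster $Q$, let $\theta_Q$ be the argument of one of its poles. Along a subsequence,
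\[
\lambda_i=e^{\ii\theta_Q}\Big(1+\frac{\mu_i+o(1)}T\Big)\quad(i\in Q),
\qquad\re\mu_i=-\lim T/\tau_i<0 .
\]
Distinct clusters of one scale satisfy $T\|\theta_Q-\theta_{Q'}\|_\T\to\infty$.

\emph{Step 2: limits of the groups.} By Cayley--Hamilton, $g$ satisfies the linear recurrence with roots $\lambda_i$. For large $\nu$, the clusters and the group of fast poles have pairwise disjoint roots. So $g$ is a sum of one solution for each group.

As coordinates of the fast part, take its initial values. For a cluster with poles relabeled $\lambda_1,\dots,\lambda_k$, take the coefficients in the basis of convolutions
\[
e_s=T^{-s}\,(\lambda_1^t)*\dots*(\lambda_s^t),\qquad1\le s\le k .
\]
This is a basis even for repeated poles, since its generating functions are $T^{-s}\prod_{i\le s}(1-\lambda_iX)^{-1}$ and the $\lambda_i$ are nonzero. Rescale $g$ so that its largest coordinate has modulus one, and assume that all coordinates converge.

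The fast part converges in $\ell_1$ to a sequence $g^0$, because its companion matrix converges to a matrix of spectral radius less than one.

For a cluster, let $E_s=e^{\mu_1\sigma}*\dots*e^{\mu_s\sigma}$ on $[0,\infty)$. The discrete convolution is a Riemann sum, so
\[
Te^{-\ii\theta_Qt}e_s[t]-E_s(t/T)\to0
\]
uniformly for bounded $t/T$. Both terms are $O(e^{-c_0t/T})$ for a fixed $c_0>0$. Therefore
\begin{equation}\label{eq:clusters}
g[t]=g^0[t]+\sum_l\ \sum_{Q\text{ in scale }l}T_l^{-1}f_Q(t/T_l)\,e^{\ii\theta_Qt}+o(1)\quad\text{in }\ell_1 ,
\end{equation}
where $f_Q$ is the limiting combination of the $E_s$. The $E_s$ are linearly independent, as their Laplace transforms show. Hence $g^0$ and the $f_Q$ are not all zero.

\emph{Step 3: relations among the frequencies.} Fix a scale. By a diagonal argument, assume that for every integer combination $\theta$ of its $\theta_Q$, the number $T\|\theta\|_\T$ is either bounded or tends to infinity. This classification survives further subsequences.

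Consider the group of $\T$-valued sequences in $\nu$, modulo those that are $O(1/T)$. The $\theta_Q$ generate a finitely generated abelian subgroup, which is the direct sum of a free group and a finite group. Choose integer combinations of the $\theta_Q$ that form a basis of the free part, and collect them in $\phi\in\T^r$. Then
\begin{equation}\label{eq:indep}
T\|\chi\cdot\phi\|_\T\to\infty\qquad\text{for all }\chi\in\Z^r\setminus\{0\}.
\end{equation}
Let $q$ be an even integer that annihilates the finite parts of all scales. For each $Q$ there is $\chi_Q\in\Z^r$ with $q(\theta_Q-\chi_Q\cdot\phi)=O(1/T)$ in $\T$. Along a subsequence,
\[
\theta_Q=\chi_Q\cdot\phi+\frac{2\pi b_Q}q+\frac{\omega_Q+o(1)}T
\]
with fixed $b_Q\in\Z_q$ and $\omega_Q\in\R$. Define
\[
F_l(\sigma,b,\zeta)=\sum_{Q\text{ in scale }l}f_Q(\sigma)\,e^{\ii\omega_Q\sigma}\,e^{2\pi\ii b_Qb/q}\,e^{\ii\chi_Q\cdot\zeta}.
\]
By Step 1, distinct clusters have distinct pairs $(b_Q,\chi_Q)$. So $F_l=0$ only if all its $f_Q$ vanish. By exponential decay, \eqref{eq:clusters} becomes
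\begin{equation}\label{eq:decomp}
g[t]=g^0[t]+\sum_lT_l^{-1}F_l(t/T_l,t,t\phi_l)+o(1)\quad\text{in }\ell_1 .
\end{equation}

\emph{Step 4: proof of (a) and (b).} For every continuous function $H$,
\begin{equation}\label{eq:weyl}
T_l^{-1}\sum_{t\in I_l}H(t/T_l,t,t\phi_l)\to\int_KH .
\end{equation}
Indeed, by uniform approximation it suffices to take $H$ equal to $e^{\ii\chi\cdot\zeta}$ times the indicators of an interval in $\sigma$ and of a residue $b$. For $\chi=0$ the claim is a count. For $\chi\ne0$ the sum is geometric, of size $O(1/\|q\chi\cdot\phi_l\|_\T)$, which is $o(T_l)$ by~\eqref{eq:indep}.

Each $F_l$ is bounded and decays exponentially in $\sigma$. So the $l$-th term of~\eqref{eq:decomp} has mass $O(1/K)+o(1)$ outside $I_l$. Because the scales separate, it has mass $o(1)$ on $[0,K)$ and on every other $I_{l'}$. Likewise $g^0$ has mass $o(1)$ on each $I_l$.

With~\eqref{eq:weyl}, this gives (b). Letting $K\to\infty$ gives (a), and the limit is positive by Steps 2 and 3. Applying the same norm computation to the imaginary part of~\eqref{eq:decomp} shows that $g^0$ and the $F_l$ are real.

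\emph{Step 5: proof of (c).} Conjugation maps a cluster $Q$ to a cluster $\bar Q$ of the same scale, with $\theta_Q+\theta_{\bar Q}=O(1/T)$. By~\eqref{eq:indep}, $\chi_{\bar Q}=-\chi_Q$. If $\chi_Q\ne0$, then $Q\ne\bar Q$, and the two clusters together give one mode of $F_l=\re F_l$. The clusters with $\chi_Q=0$ give $f_0$. Thus $F_l$ is a profile. Each mode uses at least two poles, so $\sum_lk_l\le m$.

Suppose equality holds and $k_l=0$. At most $n-2m\le1$ poles are not used by modes. So scale $l$ consists of a single real pole, and no other cluster has $\chi_Q=0$. Along a subsequence, the sign $s$ of this pole is constant. Then $\omega_Q=0$, $e^{2\pi\ii b_Q/q}=s$, and $f_Q(\sigma)=a\,e^{-\mu\sigma}$ with $a$ real and $\mu>0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{Length.} A layer of dimension $d\ge1$ has $\sum_T(hT)^d\le2(h\tau)^d$ parameter choices, the sum being over powers of two in $[1,\tau]$. A layer of dimension zero has at most $1+\log_2\tau$ choices, and $(1+\log_2\tau)^n=O_n(\tau)$. So an affordable template gives $O_n((h\tau)^j)$ probes. The output of Algorithm~\ref{alg:test} has length $O_n(h^{j+2}\tau^{j+1})$.

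It remains to show that one resolution $h$ works for all $\tau$. Put $\gamma=\min\{1,j/m\}$ and suppose none does. Then there are $\gamma'<\gamma$, resolutions $h_\nu\to\infty$, and nonzero $g_\nu\in\G_n(\tau_\nu)$ whose peaks under the corresponding tests satisfy
\begin{equation}\label{eq:contra}
\peak(g_\nu)\le\gamma'\|g_\nu\|_1 .
\end{equation}
Apply Lemma~\ref{lem:profile}, and let $\Lambda=\|g^0\|_1+\sum_l\|F_l\|_1>0$.

\emph{Allocating the frequencies.} Give $k_l$ tickets to scale $l$, and call the scale \emph{plain} if $k_l=0$. If $\sum_lk_l<m$, add one spare ticket. There are at most $m$ tickets. Draw $j$ of them uniformly without replacement, or all of them if there are fewer. Each ticket is drawn with probability at least $\gamma$.

Let $d_l$ be the number drawn from scale $l$. If $k_l\ge1$, put $\alpha_l=d_l/k_l$. For a plain scale, put $\alpha_l=0$ if there is a spare ticket that is not drawn, and $\alpha_l=1$ otherwise. Then $\E\alpha_l\ge\gamma$ for every $l$. Fix a draw with
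\begin{equation}\label{eq:draw}
\sum_l\alpha_l\|F_l\|_1\ge\gamma\sum_l\|F_l\|_1 .
\end{equation}

Call a scale \emph{selected} if $d_l\ge1$, or if it is plain and the spare ticket is drawn. For each selected scale choose $V_l$ of dimension at most $d_l$ with $\|F_l^{V_l}\|_1\ge\alpha_l\|F_l\|_1$. Use Lemma~\ref{lem:share} in the first case and $V_l=\{0\}$ in the second.

\emph{Choosing the template.} Fix $\eta>0$. Take $K$ so large that $g^0$ has mass less than $\eta$ on $t\ge K$, and every $F_l$ and $F_l^{V_l}$ has mass less than $\eta$ outside $1/K\le\sigma\le K$. Let the prefix agree with the signs of the nonzero entries of $g^0$.

For a selected scale, let the rows of $M_l$ be a basis of the lattice $V_l\cap\Z^{r_l}$, padded with zero rows to $d_l$ rows. Then $F_l^{V_l}(\sigma,b,\zeta)=G_l(\sigma,b,M_l\zeta)$ for a continuous $G_l$.

A mode with $\chi_i\notin V_l$ integrates to zero against any bounded function of $(\sigma,b,M_l\zeta)$. To see this, translate $\zeta$ by a vector $e\perp V_l$ with $\chi_i\cdot e=\pi$, which fixes $M_l\zeta$ and negates the mode. Now take a layer $\Psi_l$ uniformly close to a large multiple of $G_l$ clipped to $[-1,1]$. It can be chosen so that
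\begin{equation}\label{eq:layer}
\int_KF_l\cdot\Psi_l(\sigma,b,M_l\zeta)=\int_KF_l^{V_l}\cdot\Psi_l(\sigma,b,M_l\zeta)\ge\alpha_l\|F_l\|_1-2\eta .
\end{equation}

Let the background be zero, unless there is a plain scale and no spare ticket. In that case Lemma~\ref{lem:profile}(c) applies, and we use the background $\sign(a)s^t$. It is a function of $b\in\Z_q$, since $q$ is even. It matches the sign of the plain profile and integrates to zero against every other profile.

We have $\sum_ld_l\le j$. Layers of dimension zero occur only if the spare ticket was drawn, and then the inequality is strict. So the template is affordable. It does not depend on $\nu$, so Algorithm~\ref{alg:test} uses it for all large $\nu$.

\emph{Evaluating the probe.} Consider the probe with the scales $T_l$ of Lemma~\ref{lem:profile} and with $\vartheta_l$ a grid point nearest to $M_l\phi_l$. On $I_l$, each entry of $t\vartheta_l$ is within $\pi K/h_\nu\to0$ of the corresponding entry of $tM_l\phi_l$. For large $\nu$, the windows $[0,K),I_1,\dots,I_L$ are disjoint and lie in $[0,h_\nu\tau_\nu)$.

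We split the output at the end of the probe into three parts.
\begin{itemize}[leftmargin=*]
\item The prefix contributes at least $\|g^0\|_1-\eta-o(1)$, by Lemma~\ref{lem:profile}(a).
\item Each $I_l$ contributes at least $\alpha_l\|F_l\|_1-2\eta-o(1)$, by Lemma~\ref{lem:profile}(b). For selected scales this uses~\eqref{eq:layer} and uniform continuity of $\Psi_l$. For the others it uses the choice of background.
\item All remaining lags, including those that reach earlier probes, carry mass at most $(L+1)\eta+o(1)$, by Lemma~\ref{lem:profile}(a) and (b).
\end{itemize}
With~\eqref{eq:draw}, we obtain
\[
\peak(g_\nu)\ge\gamma\Lambda-(3n+2)\eta-o(1).
\]
Since $\|g_\nu\|_1\to\Lambda>0$, this contradicts~\eqref{eq:contra} for small $\eta$.
\end{proof}

\subsection*{Proofs of Theorem~\ref{thm:main} and the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The gap is at least one and is nonincreasing in $N$. If $N\gg\tau^{j+1}$ with $j\ge1$, Theorem~\ref{thm:upper} bounds its upper limit by $\max\{1,m/j\}$. If $N\ll\tau^{j+2}$ with $0\le j<m$, the hypothesis of Theorem~\ref{thm:lower} eventually holds for each fixed $\eta$. Letting $\eta\to0$ shows that the lower limit is at least $m/j$, read as $\infty$ when $j=0$.
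\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
Let $j=\lceil m/R\rceil$, so that $1\le j\le m$ and $m/j<R<m/(j-1)$. Apply Theorem~\ref{thm:upper} with $j$ and small $\varepsilon$, and Theorem~\ref{thm:lower} with $j-1$ and small $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
For fixed inputs, $g$ and $g'$ are consistent with a common record exactly when $\peak(g-g')\le2\delta$. Since $g-g'\in\G_{2n}(\tau)$, Theorem~\ref{thm:upper} for order $2n$ gives the upper bound.

The ambiguity is at least $2\delta$, since the peak never exceeds the $\ell_1$ norm. If $j<n$, apply Theorem~\ref{thm:lower} for order $2n$. Its witness is a sum of $n$ damped cosines, which is a difference of two members of $\G_n(\tau)$ because $n$ is even. Scale it by $2\delta/(j+5\eta n)$ and let $\eta\to0$ to obtain the lower bound $2\delta n/j$.

Against an adaptive learner, consider the record that is identically zero. It determines a fixed test, and both $g$ and $-g$ are consistent with it whenever $\peak(g)\le\delta$. So the ambiguity is at least $2\delta\gap_n(\tau,N)$, and Theorem~\ref{thm:main} applies.
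\end{proof}

\section*{Appendix B: nonlinear model}

The example rests on the familiar fact that an open-loop input cannot hold a system at an unstable equilibrium whose location is unknown.

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
The plant is
\[
x[t+1]=u[t]\in\R^2,\qquad y=(x_1+w/2,\ x_1,\ x_2),\qquad z=x_2 .
\]
Let $\operatorname{cl}$ denote clipping to $[0,1]$. For $a\in[1/4,1/2]$, the policy is
\[
u_1=\operatorname{cl}(2y_1-a),\qquad u_2=\operatorname{cl}\big(\min\{y_3+1/H,\ 4y_2,\ 4-4y_2\}\big).
\]
This is a ReLU network of fixed size with bounded weights, and $\pi(0)=0$. Theorem~1 of~\cite{wwd}, with $\bar u=(1,1)$ and $\bar y=(3/2,1,1)$, gives $\bar x=(1,1)$. The attack $w[0]=2a$, followed by zeros, keeps $x_1[t]=a$ for $t\ge1$ and gives $x_2[H+1]=1$.

Fix a realization of a test and draw $a$ uniformly. We have
\[
x_1[t+1]=\operatorname{cl}(2x_1[t]+w[t]-a).
\]
So $x_1[t]$ is a continuous, piecewise linear, nonincreasing function of $a$ with values in $[0,1]$. Below, a reset at time $s$ counts as $x_1[s]=0$.

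If $x_1[s]\in\{0,1\}$, then $x_2[s+1]=0$. Also, $x_2$ grows by at most $1/H$ per step. Hence, for an integer $k\ge0$, the inequality $x_2[t+1]>k/H$ forces $0<x_1[s]<1$ for all $s$ with $t-k\le s\le t$. At each such $s$, for almost every such $a$,
\[
|\partial_ax_1[s]|=2|\partial_ax_1[s-1]|+1 .
\]
Thus $|\partial_ax_1[t]|\ge2^k$. Since $x_1[t]$ has total variation at most one, these values of $a$ have measure at most $2^{-k}$, and hence probability at most $4\cdot2^{-k}$.

A union bound over $t$ gives
\[
H\,\E\max_{t\le N}z[t]\le\sum_{k\ge0}\min\{1,4N2^{-k}\}\le\log_2N+5 .
\]
Averaging over the test and then fixing $a$ completes the proof.
\end{proof}

\end{document}
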